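\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}

\title{Ergodic Primal-Dual Gap Rates with Long Primal Stepsizes:\\ The Optimal Exponent for Horizon-Free Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

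\begin{document}
\maketitle

\begin{abstract}
We ask how far stepsizes alone can improve the ergodic primal-dual gap of splitting methods for
\[
    \min_x f(x)+g(x)+h(Ax),
\]
with $f$ convex and $L$-smooth, $g$ and $h$ proper, closed, and convex, and $\|A\|\le a$. The gap is measured on primal and dual balls of radii $R$ and $S$, and $\kappa:=LR/(aS)\ge1$. Constant stepsizes give a gap of order $\kappa\,aRS/K$. We show that the dual-first Condat--V\~u iteration with periodic stepsizes attains $O(\kappa^{q_\star}aRS/K)$, where $q_\star=\log_{1+\sqrt2}2\approx0.786$. For large $\kappa$, some primal steps are much longer than $2/L$ and most dual steps are zero. No momentum or strong convexity is used. The exponent is optimal among schedules of stepsizes and averaging weights that are fixed in advance and do not depend on the horizon. For each $q<q_\star$, every such schedule for Condat--V\~u, PD3O, or PDDY/AFBA has worst-case gap at least $c_q\kappa^q\,aRS/K$ for infinitely many $K$. In particular, such schedules cannot make the leading term independent of $L$, as momentum does.
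\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
    \min_{x} f(x)+g(x)+h(Ax),
\end{equation}
in which all three functions are convex, $\nabla f$ is $L$-Lipschitz, and $g$ and $h$ are accessed through their proximal maps. The associated Lagrangian is
\[
    \calL(x,s):=f(x)+g(x)+\ip{Ax}{s}-h^*(s).
\]
The standard splitting methods for \eqref{eq:problem} include Condat--V\~u~\cite{Condat2013,Vu2013}, PD3O~\cite{Yan2018}, and PDDY/AFBA~\cite{LatafatPatrinos2017,Salim2022}. Let $\|A\|\le a$, and measure the primal-dual gap against test points within distances $R$ and $S$ of the initial primal and dual points. With suitable constant stepsizes, the averaged iterates have a gap of order
\begin{equation}\label{eq:classical}
    \frac{LR^2+aRS}{K}=(1+\kappa)\frac{aRS}{K},
    \qquad
    \kappa:=\frac{LR}{aS};
\end{equation}
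see~\cite{ChambollePock2016} for Condat--V\~u. The factor $\kappa$ comes from the restriction on the primal stepsize $\tau$. The classical proofs need $\tau\le1/L$. Dai and Yan~\cite{DaiYan2026} extended the $O(1/K)$ rate to $\tau<2/L$ by charging positive residuals to a Lyapunov function. Since a constant stepsize cannot go further, the dependence on $\kappa$ stays linear. Methods with momentum achieve $O(LR^2/K^2+aRS/K)$~\cite{ChenLanOuyang2014,Driggs2024}, which is optimal~\cite{OuyangXu2021}, but they modify the iteration.

For minimization without a coupling term, variable stepsizes are known to do more. The silver schedule of Altschuler and Parrilo~\cite{AltschulerParrilo} brings gradient descent to accuracy $\varepsilon$ in $O(\varepsilon^{-q_\star})$ steps, where
\[
    \rho:=1+\sqrt2,\qquad q_\star:=\log_\rho 2\approx0.786.
\]
Rules for concatenating such schedules appear in~\cite{GrimmerShuWang,ZhangJiang}. Bok and Altschuler~\cite{BokAltschuler} obtained the same rate for proximal gradient descent, and Ye and Liu~\cite{YeLiu2026} showed that the silver exponent is optimal for gradient descent with predetermined steps. For smooth unconstrained min-max problems, schedules with negative steps are studied in~\cite{ShugartAltschuler}.

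These results suggest that a good schedule for \eqref{eq:problem} might give the rate $O(LR^2/K^{1/q_\star}+aRS/K)$, so that $L$ would disappear from the leading term. We show that, for schedules that do not depend on the horizon, the truth lies strictly between this guess and \eqref{eq:classical}. For $\kappa\ge1$, the best asymptotic rate of dual-first Condat--V\~u is
\[
    \frac{(LR^2)^{q_\star}(aRS)^{1-q_\star}}{K},
\]
up to a factor $\kappa^{o(1)}$.

The reason is a conflict between two subclasses of \eqref{eq:problem}. When $A=0$, the average primal step can be made large only by placing most of the total step length in a few very long steps. When $f=0$, the bilinear term requires the total step length to be spread over many iterations. Neither subclass alone forces the coefficient of $1/K$ to grow with $L$, but a single schedule must serve both.

The paper makes three contributions.
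\begin{enumerate}
    \item We prove that a silver-type block of proximal gradient steps satisfies an inequality similar to that of one exact proximal step. It holds at every test point, not only at minimizers. This is what allows it to be combined with a changing dual variable.

    \item We construct periodic stepsizes for dual-first Condat--V\~u whose ergodic gap is $O(\kappa^{q_\star}aRS/K)$ for $\kappa\ge1$. The underlying bound holds for all test pairs and does not assume that a saddle point exists.

    \item We prove that no smaller exponent is possible for Condat--V\~u in either order, PD3O, or PDDY/AFBA. The lower bound covers all predetermined infinite sequences of positive primal steps, nonnegative dual steps, and nonnegative averaging weights. It assumes neither periodicity nor a condition on the stepsize product.
\end{enumerate}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:block} proves the block inequality. Section~\ref{sec:algorithms} lists the algorithms and states the main theorems. The upper bound is verified in Section~\ref{sec:upper}, and the hard instances are built in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} records what remains open.

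\section{Problem setup and notation}\label{sec:setup}

All spaces are finite-dimensional and Euclidean. We write $\iota_Q$ for the indicator function of a set $Q$ and $(t)_+:=\max\{t,0\}$. A proximal map with stepsize zero is the identity.

\begin{assumption}\label{ass:standing}
The function $f$ is convex with an $L$-Lipschitz gradient, $g$ and $h$ are proper, closed, and convex, and $\|A\|\le a$.
\end{assumption}

A \emph{schedule} consists of four infinite sequences: primal steps $\tau_k>0$, dual steps $\eta_k\ge0$, and weights $w_k,w_k'\ge0$, neither weight sequence being identically zero. It may depend on the positive numbers $L,a,R,S$. It may not depend on the particular problem or on the horizon $K$. Put
\[
    \Lambda_K:=\sum_{k<K}\tau_k,\qquad H_K:=\sum_{k<K}\eta_k,\qquad
    W_K:=\sum_{k<K}w_k,\qquad W_K':=\sum_{k<K}w_k'.
\]
Once $W_K,W_K'>0$, the ergodic outputs are
\[
    \bar x^K:=\frac1{W_K}\sum_{k<K}w_kx^k,
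    \qquad
    \bar s^K:=\frac1{W_K'}\sum_{k<K}w_k's^{k+1}.
\]
The test sets are
\[
    \calX:=\{x\in\dom g:\norm{x-x^0}\le R\},\qquad
    \calS:=\{s\in\dom h^*:\norm{s-s^0}\le S\}.
\]
For a given algorithm and schedule, let $\calE_K$ be the supremum of the restricted gap
\[
    \sup_{x\in\calX,\,s\in\calS}\bigl\{\calL(\bar x^K,s)-\calL(x,\bar s^K)\bigr\}
\]
over all dimensions, initial points, and problems that satisfy Assumption~\ref{ass:standing} and have a saddle point in $\calX\times\calS$. The \emph{ergodic constant} of the schedule is
\[
    \mathsf C:=\limsup_{K\to\infty}\frac{K\,\calE_K}{aRS}\in[0,+\infty].
\]

\section{Abstract block inequality}\label{sec:block}

In this section $\Phi:=f+g$, and a step of size $\tau$ maps $y$ to $\prox_{\tau g}(y-\tau\nabla f(y))$. Call a finite list of stepsizes with sum $\Lambda$ a \emph{block} if the following holds for all $f,g$ in Assumption~\ref{ass:standing} and all starting points $y$. The final iterate $z$ has a subgradient $p\in\partial\Phi(z)$ such that
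\begin{equation}\label{eq:block}
    \Lambda\bigl(\Phi(z)-\Phi(x)\bigr)+\frac12\norm{z-x}^2+\frac{\Lambda^2}2\norm p^2
    \le\frac12\norm{y-x}^2
    \qquad\text{for all }x\in\dom g.
\end{equation}

\begin{lemma}[One step]\label{lem:step}
A single step of size $\tau\le1/L$ is a block. For a step of arbitrary size $\tau>0$ from $y$ to $y'$, and any $p\in\partial\Phi(y)$,
\begin{equation}\label{eq:long}
    \tau\bigl(\Phi(y)-\Phi(x)\bigr)+\frac12\norm{y'-x}^2-\frac{\tau^2}2\norm p^2
    \le\frac12\norm{y-x}^2
    \qquad\text{for all }x\in\dom g.
\end{equation}
In particular, $\norm{y'-y}\le\tau\norm p$.
\end{lemma}

\begin{proof}
Let $v:=(y-y')/\tau$, so that $v-\nabla f(y)\in\partial g(y')$. Convexity gives
\begin{equation}\label{eq:model}
    \Phi(x)\ge f(y)+\ip{\nabla f(y)}{y'-y}+g(y')+\ip{v}{x-y'}.
\end{equation}
We also use the identity
\begin{equation}\label{eq:identity}
    \tau\ip{v}{y'-x}+\frac{\tau^2}2\norm v^2=\frac12\norm{y-x}^2-\frac12\norm{y'-x}^2.
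\end{equation}
Suppose $\tau\le1/L$, and put $e:=\nabla f(y')-\nabla f(y)$. Then $v+e\in\partial\Phi(y')$. Since $f$ is smooth and convex,
\[
    f(y')-f(y)-\ip{\nabla f(y)}{y'-y}
    \le\ip{e}{y'-y}-\frac1{2L}\norm e^2
    \le\frac\tau2\bigl(\norm v^2-\norm{v+e}^2\bigr).
\]
With \eqref{eq:model} and \eqref{eq:identity}, this proves \eqref{eq:block}.

For arbitrary $\tau$, insert $g(y')\ge g(y)+\ip{p-\nabla f(y)}{y'-y}$ into \eqref{eq:model}. This gives $\Phi(y)-\Phi(x)\le\ip{v}{y'-x}+\tau\ip pv$. Now apply $2\ip pv\le\norm p^2+\norm v^2$ and \eqref{eq:identity}. The last claim is \eqref{eq:long} at $x=y$.
\end{proof}

The recursion below is the silver concatenation~\cite{AltschulerParrilo,GrimmerShuWang,ZhangJiang}, started from a shorter step. Inequality \eqref{eq:block} is a version of the invariants in~\cite{GrimmerShuWang,ZhangJiang} that allows a nonsmooth term and an arbitrary test point.

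\begin{theorem}[Silver blocks]\label{thm:block}
Let $0<\tau\le1/L$, and define $B_0:=(\tau)$ and $B_{\nu+1}:=(B_\nu,\rho^{\nu-1}\tau,B_\nu)$. Then $B_\nu$ is a block with $2^{\nu+1}-1$ entries and sum $\rho^\nu\tau$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:step} covers $\nu=0$. Suppose that $B_\nu$ is a block with sum $\Lambda$, and let $\mu:=\Lambda/\rho$. The first copy of $B_\nu$ leads from $y_0$ to a point $y$ with subgradient $p$. The middle step leads to $y'$. The second copy leads to a point $z$ with subgradient $r$. Put $\Delta:=\Phi(y)-\Phi(z)$.

Add \eqref{eq:block} for the second copy at $x=y$ to \eqref{eq:long} at $x=z$:
\[
    (\Lambda-\mu)\Delta\ge\frac{\Lambda^2}2\norm r^2+\frac12\norm{y'-z}^2-\frac12\norm{y'-y}^2-\frac{\mu^2}2\norm p^2.
\]
Inequality \eqref{eq:block} at $x=z$ gives $\norm{y'-z}\ge\Lambda\norm r$, and Lemma~\ref{lem:step} gives $\norm{y'-y}\le\mu\norm p$. Since $\Lambda+\mu=\rho(\Lambda-\mu)$, we obtain
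\begin{equation}\label{eq:Delta}
    (\Lambda+\mu)\Delta\ge\rho\Lambda^2\norm r^2-\rho\mu^2\norm p^2.
\end{equation}
Next, add the inequalities for the two copies and the middle step at a common test point $x$:
\[
    (2\Lambda+\mu)\bigl(\Phi(z)-\Phi(x)\bigr)+\frac12\norm{z-x}^2
    +\Bigl[(\Lambda+\mu)\Delta+\frac{\Lambda^2-\mu^2}2\norm p^2+\frac{\Lambda^2}2\norm r^2\Bigr]
    \le\frac12\norm{y_0-x}^2.
\]
The relation $\rho^2=2\rho+1$ yields $2\Lambda+\mu=\rho\Lambda$ and $\Lambda^2-\mu^2=2\rho\mu^2$. By \eqref{eq:Delta}, the bracket is at least $(\rho+\frac12)\Lambda^2\norm r^2=\frac12(\rho\Lambda)^2\norm r^2$.
\end{proof}

\section{Algorithms and main theorems}\label{sec:algorithms}

We consider the following iterations with variable stepsizes.

\paragraph{Condat--V\~u.}
The dual-first form~\cite[Algorithm 3.2]{Condat2013} is
\begin{equation}\label{eq:cv}
\begin{aligned}
    s^{k+1}&=\prox_{\eta_kh^*}\bigl(s^k+\eta_kAx^k\bigr),\\
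    x^{k+1}&=\prox_{\tau_kg}\bigl(x^k-\tau_k\nabla f(x^k)-\tau_kA^\top(2s^{k+1}-s^k)\bigr).
\end{aligned}
\end{equation}
The primal-first form is
\begin{align*}
    x^{k+1}&=\prox_{\tau_kg}\bigl(x^k-\tau_k\nabla f(x^k)-\tau_kA^\top s^k\bigr),\\
    s^{k+1}&=\prox_{\eta_kh^*}\bigl(s^k+\eta_kA(2x^{k+1}-x^k)\bigr).
\end{align*}

\paragraph{PD3O.}
Let $\xi^0=0$, and for $k\ge1$ let $\xi^k\in\partial g(x^k)$ be the subgradient produced by the preceding proximal step. Then
\begin{align*}
    s^{k+1}&=\prox_{\eta_kh^*}\bigl(s^k+\eta_kA\bigl(x^k-\tau_k(\nabla f(x^k)+\xi^k+A^\top s^k)\bigr)\bigr),\\
    x^{k+1}&=\prox_{\tau_kg}\bigl(x^k-\tau_k\nabla f(x^k)-\tau_kA^\top s^{k+1}\bigr).
\end{align*}

\paragraph{PDDY/AFBA.}
The dual update is as in \eqref{eq:cv}, and
\[
    \tilde x^k=x^k-\tau_kA^\top(s^{k+1}-s^k),\qquad
    x^{k+1}=\prox_{\tau_kg}\bigl(\tilde x^k-\tau_k\nabla f(\tilde x^k)-\tau_kA^\top s^{k+1}\bigr).
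\]

\paragraph{The long-step schedule.}
Fix an integer $\nu\ge0$ and numbers $\tau,\eta>0$. Set $T:=2^{\nu+1}$ and $\Lambda:=\frac32\rho^\nu\tau$, so that $B_\nu$ has sum $2\Lambda/3$. Repeat the stepsizes
\begin{equation}\label{eq:schedule}
    (\tau_0,\dots,\tau_{T-1})=(B_\nu,\Lambda/3),
    \qquad
    (\eta_0,\dots,\eta_{T-1})=(0,\dots,0,\eta)
\end{equation}
with period $T$. The weights $w_k=w_k'$ equal $4/3$ for $k=T-1$, equal $1$ for $k=2T-1,3T-1,\dots$, and vanish otherwise.

\begin{theorem}[Gap bound with long steps]\label{thm:upper}
Let Assumption~\ref{ass:standing} hold, and suppose that $\tau\le1/L$ and $\Lambda\eta\|A\|^2\le1/25$. Run \eqref{eq:cv} with the long-step schedule. Then, for all $K\ge T$ and all $(x,s)\in\dom g\times\dom h^*$,
\[
    \calL(\bar x^K,s)-\calL(x,\bar s^K)
    \le\frac{3}{4\lfloor K/T\rfloor}\left(\frac{\norm{x^0-x}^2}{\Lambda}+\frac{\norm{s^0-s}^2}{\eta}\right).
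\]
\end{theorem}

\begin{theorem}[Optimal exponent]\label{thm:main}
Let $\kappa=LR/(aS)\ge1$.
\begin{enumerate}
    \item[(i)] There is a schedule for \eqref{eq:cv}, with periodic stepsizes, such that $\mathsf C\le15\kappa^{q_\star}$ and
    \[
        \calE_K\le30\,\kappa^{q_\star}\frac{aRS}{K}\qquad\text{for all }K\ge2\kappa^{q_\star}.
    \]
    \item[(ii)] For every $q\in(0,q_\star)$ there is $c_q>0$, depending only on $q$, such that every schedule for any of the four iterations above has $\mathsf C\ge c_q\kappa^q$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\caption{Best asymptotic coefficient of $aRS/K$ for $\kappa\ge1$. The upper bound in the middle row is for dual-first Condat--V\~u.}
\begin{tabular}{l|l|l}
\toprule
Class & Upper bound & Lower bound\\
\midrule
Constant stepsizes & $O(\kappa)$~\cite{ChambollePock2016} & $\Omega(\kappa)$ (Remark~\ref{rem:constant})\\
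Horizon-free schedules & $15\kappa^{q_\star}$ (new) & $c_q\kappa^q$ for all $q<q_\star$ (new)\\
Methods with momentum & $O(1)$~\cite{ChenLanOuyang2014,Driggs2024} & $\Omega(1)$~\cite{OuyangXu2021}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
For $\tau=1/L$, the mean primal step in \eqref{eq:schedule} is $\frac34(\rho/2)^\nu/L$, which is unbounded in $\nu$. Dual updates are also skipped in ProxSkip~\cite{ProxSkip} and RandProx~\cite{RandProx}, but those methods keep the primal step below $2/L$.
\end{remark}

\section{Verification of the upper bound}\label{sec:upper}

Fix a test pair. Translate it to the origin, absorb the resulting linear terms into $f$ and $h^*$, and subtract constants. Then divide the primal variable by $\sqrt\Lambda$ and the dual variable by $\sqrt\eta$. These operations preserve the form of \eqref{eq:cv} and the products $\tau_kL$. With $\Phi:=f+g$ and $\Psi:=h^*$, we may therefore assume
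\[
    \Lambda=\eta=1,\qquad\|A\|\le\tfrac15,\qquad\Phi(0)=\Psi(0)=0.
\]
The gap to be bounded is now $\Phi(\bar x^K)+\Psi(\bar s^K)$.

Subscripts count periods. Let
\[
    y_j:=x^{jT},\quad x_j:=x^{jT+T-1},\quad s_j:=s^{jT},\quad d_j:=s_{j+1}-s_j,\quad
    V_j:=\tfrac12\norm{y_j}^2+\tfrac12\norm{s_j}^2.
\]

\subsection{One-period gap inequality}

The point $x_j$ is obtained from $y_j$ by applying $B_\nu$ to $\Phi+\ip{A\,\cdot}{s_j}$. Theorem~\ref{thm:block} gives $p_j\in\partial\Phi(x_j)+A^\top s_j$ with
\begin{equation}\label{eq:period-block}
    \tfrac23\bigl(\Phi(x_j)+\ip{Ax_j}{s_j}\bigr)+\tfrac12\norm{x_j}^2+\tfrac29\norm{p_j}^2\le\tfrac12\norm{y_j}^2.
\end{equation}
The last primal step of the period is applied to $\Phi+\ip{A\,\cdot}{s_j+2d_j}$. This function has the subgradient $p_j+2A^\top d_j$ at $x_j$, whose norm is at most
\[
    m_j:=\norm{p_j}+\tfrac25\norm{d_j}.
\]
Lemma~\ref{lem:step} gives $\norm{y_{j+1}-x_j}\le m_j/3$ and
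\[
    \tfrac13\bigl(\Phi(x_j)+\ip{Ax_j}{s_j+2d_j}\bigr)+\tfrac12\norm{y_{j+1}}^2\le\tfrac12\norm{x_j}^2+\tfrac1{18}m_j^2.
\]
The dual update means that
\begin{equation}\label{eq:dual-sub}
    Ax_j-d_j\in\partial\Psi(s_{j+1}),
\end{equation}
and hence
\[
    \Psi(s_{j+1})-\ip{Ax_j}{s_j+d_j}\le\tfrac12\norm{s_j}^2-\tfrac12\norm{s_{j+1}}^2-\tfrac12\norm{d_j}^2.
\]
The sum of the three inequalities is
\begin{equation}\label{eq:period}
    \Phi(x_j)+\Psi(s_{j+1})\le V_j-V_{j+1}-\tfrac29\norm{p_j}^2+\tfrac1{18}m_j^2-\tfrac12\norm{d_j}^2+\tfrac13\ip{Ax_j}{d_j}.
\end{equation}

\subsection{Residual domination}

The last term of \eqref{eq:period} remains because the extrapolation acts on only one third of the primal step length. We exchange it for a difference of dual function values. Consecutive function values play a similar role in the analysis of Chambolle--Pock with a small extrapolation parameter~\cite{Upadhyaya2026}.

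Let $j\ge1$. The function $\Phi+\ip{A\,\cdot}{s_j}$ has the subgradient $p_{j-1}+A^\top d_{j-1}$ at $x_{j-1}$, of norm at most $m_{j-1}$. Thus \eqref{eq:block} at the test point $x_{j-1}$ gives
\[
    \tfrac12\norm{x_j-x_{j-1}}^2-\tfrac23m_{j-1}\norm{x_j-x_{j-1}}\le\tfrac12\norm{y_j-x_{j-1}}^2\le\tfrac1{18}m_{j-1}^2.
\]
It follows that $\norm{x_j-x_{j-1}}\le\frac32m_{j-1}$. By \eqref{eq:dual-sub},
\[
    \ip{Ax_{j-1}}{d_j}\le\Psi(s_{j+1})-\Psi(s_j)+\ip{d_{j-1}}{d_j}.
\]
These two estimates and Young's inequality yield
\begin{equation}\label{eq:residual}
    \tfrac13\ip{Ax_j}{d_j}\le\tfrac13\bigl(\Psi(s_{j+1})-\Psi(s_j)\bigr)
    +\tfrac16\norm{d_{j-1}}^2+\tfrac1{20}m_{j-1}^2+\bigl(\tfrac16+\tfrac1{20}\bigr)\norm{d_j}^2.
\end{equation}

\subsection{Boundary terms and summation}

Let $N:=\lfloor K/T\rfloor$. For the first period, half of \eqref{eq:period-block} gives
\begin{equation}\label{eq:first}
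\begin{aligned}
    \tfrac13\Phi(x_0)+\tfrac13\ip{Ax_0}{d_0}
    &\le\tfrac14\norm{y_0}^2-\tfrac14\norm{x_0}^2+\tfrac1{15}\norm{x_0}\bigl(\norm{s_0}+\norm{d_0}\bigr)\\
    &\le\tfrac12V_0+\tfrac1{20}\norm{d_0}^2.
\end{aligned}
\end{equation}
For the last period, \eqref{eq:dual-sub} and $\norm{x_{N-1}}\le\norm{y_N}+m_{N-1}/3$ give
\begin{equation}\label{eq:last}
\begin{aligned}
    \tfrac13\Psi(s_N)
    &\le\bigl(\tfrac13\norm{d_{N-1}}+\tfrac1{15}\norm{y_N}+\tfrac1{45}m_{N-1}\bigr)\norm{s_N}\\
    &\le V_N+\tfrac16\norm{d_{N-1}}^2+\tfrac1{20}m_{N-1}^2.
\end{aligned}
\end{equation}
Add \eqref{eq:period} for $0\le j<N$, \eqref{eq:residual} for $1\le j<N$, \eqref{eq:first}, and \eqref{eq:last}. Since $\frac1{18}+\frac1{20}<\frac19$,
\[
    \tfrac13\bigl(\Phi(x_0)+\Psi(s_1)\bigr)+\sum_{j<N}\bigl(\Phi(x_j)+\Psi(s_{j+1})\bigr)
    \le\tfrac32V_0+\sum_{j<N}\Bigl(\tfrac19m_j^2-\tfrac29\norm{p_j}^2-\tfrac7{60}\norm{d_j}^2\Bigr).
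\]
Each term of the last sum is nonpositive, because $m_j^2\le2\norm{p_j}^2+\frac8{25}\norm{d_j}^2$. By Jensen's inequality, the left-hand side is at least $(N+\frac13)(\Phi(\bar x^K)+\Psi(\bar s^K))$. This proves Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:main}(i), take $\Lambda=R/(5aS)$ and $\eta=S/(5aR)$. Let $\nu\ge0$ be the least integer with $\rho^\nu\ge2\kappa/15$. Then $\tau=\frac23\rho^{-\nu}\Lambda\le1/L$. Minimality gives $\rho^\nu\le\kappa$, so $T\le2\kappa^{q_\star}$. Theorem~\ref{thm:upper} now yields $\calE_K\le15aRS/(2\lfloor K/T\rfloor)$, and both claims follow.

\section{Hard instances for arbitrary schedules}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(ii). After rescaling the variables and the Lagrangian, we may assume $a=R=S=1$ and $L=\kappa$. Fix a schedule with $\mathsf C<\infty$ and a number $C>\mathsf C$, so that
\begin{equation}\label{eq:rate}
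    \calE_K\le C/K\qquad\text{for all large }K.
\end{equation}
We will bound
\[
    \Sigma_K:=\sum_{k<K}\log(1+\tau_k)
\]
from above using problems with $A=0$, and from below using bilinear problems.

Fix $q\in(0,q_\star)$. Choose $\delta\in(0,\frac12]$ so small that
\begin{equation}\label{eq:theta}
    \lambda:=1+\delta,\qquad\theta:=\lambda^3\le2-2^{1/q_\star-1/q}.
\end{equation}
When $A=0$, all four iterations reduce to proximal gradient steps in $x$ and proximal steps in $s$. The plan of the next two subsections comes from the lower bounds for gradient descent; see~\cite{YeLiu2026} and the references there. One passes the overshoot of selected long steps along a chain of coordinates, turning the trajectory between them. We need a bound on the frequency of long steps that is valid for averaged outputs, so we give a complete construction.

\subsection{A smooth function that amplifies long steps}

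Let
\[
    E:=\{(u,v):u^2/\lambda^2+v^2\le1\},\qquad E_\delta:=\{(u,v)\in E:0\le\delta v\le u\},
\]
and define $\varphi(z):=\max_{e\in E_\delta}\{\ip ez-\frac12\norm e^2\}$ on $\R^2$. This function is convex and nonnegative. Its gradient is the projection onto $E_\delta$, so it is $1$-smooth. Moreover,
\begin{align}
    \varphi(X,Y)=0\ \text{ and }\ \nabla\varphi(X,Y)=0&\qquad\text{if }Y\ge0\text{ and }X\le-Y/\delta,\label{eq:off}\\
    \partial_Y\varphi(X,Y)=0&\qquad\text{if }Y\le0.\label{eq:decouple}
\end{align}
Indeed, $uX+vY\le0$ on $E_\delta$ in the first case. For the second, note that $(u,v)\in E_\delta$ implies $(u,0)\in E_\delta$.

\begin{lemma}\label{lem:turn}
We have $v_*:=\partial_Y\varphi(3\delta,3)\ge1/\lambda$. Furthermore, there is $c\ge3$, depending only on $\delta$, with the following property. For any finite, possibly empty, list of positive stepsizes with sum $\bar\alpha$, some gradient descent trajectory of $\varphi$ with these steps stays in the open positive quadrant, ends at $(3\delta,3)$, and starts at a point $(X,Y)$ with
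\[
    X+Y/\delta\le c+\lambda^2\bar\alpha.
\]
\end{lemma}

\begin{proof}
A point $(X,Y)\notin E$ projects onto $(u,v)\in\partial E$ exactly when
\begin{equation}\label{eq:projection}
    X=u(1+t/\lambda^2),\qquad Y=v(1+t)
\end{equation}
for some $t>0$. If $Y\ge3$, then $t\ge2\ge\lambda$, and so
\[
    r:=\frac{1+t}{1+t/\lambda^2}\in[\lambda,\lambda^2].
\]
On the set $Q:=\{Y\ge3,\ X\ge\delta Y\}$ we have $u/v=rX/Y\ge\delta$. Hence $\nabla\varphi$ agrees with the projection onto $E$ there. At $(3\delta,3)$ we have $u\le\lambda^2\delta v$, so $1\le(1+\lambda^2\delta^2)v^2\le\lambda^2v^2$. This is the first claim.

We construct the trajectory backward from $(3\delta,3)$. Let $(X',Y')\in Q$, and let $\alpha$ be a stepsize. For $t>\lambda^2(\alpha-1)_+$, put
\[
    u:=\frac{X'}{1-\alpha+t/\lambda^2},\qquad v:=\frac{Y'}{1-\alpha+t}.
\]
This point has positive coordinates. It lies outside $E$ for $t$ near its lower limit and tends to zero as $t\to\infty$. Choose $t$ with $(u,v)\in\partial E$. Then $(X,Y):=(X',Y')+\alpha(u,v)$ satisfies \eqref{eq:projection} and $Y\ge Y'\ge3$. By Bernoulli's inequality,
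\[
    \frac{X'}X=1-\frac{r\alpha}{1+t}\le\Bigl(1-\frac\alpha{1+t}\Bigr)^\lambda=\Bigl(\frac{Y'}Y\Bigr)^\lambda.
\]
In particular $(X,Y)\in Q$, and the gradient step from $(X,Y)$ leads to $(X',Y')$.

Repeating this construction gives a starting point with $X\le3\delta+\lambda\bar\alpha$ and $Y\le3(X/(3\delta))^{1/\lambda}$. Since $1/\lambda<1$, the quantity $Y/\delta$ is at most $\delta X$ plus a constant depending only on $\delta$.
\end{proof}

Set $\alpha_k:=\tau_kL/2$ and $b_k:=(\alpha_k/\lambda-3)_+$. A \emph{chain} is a nonempty set of indices $t_1<\dots<t_n$ with all $b_{t_i}>0$. With $t_0:=-1$, its \emph{gain} is
\[
    \Pi:=\prod_{i=1}^n\frac{b_{t_i}}{\theta M_i},
    \qquad
    M_i:=c\,(t_i-t_{i-1})+\sum_{t_{i-1}<k<t_i}b_k.
\]

\begin{lemma}\label{lem:chain}
For every chain and every $k>t_n$ for which $\calE_{k+1}$ is defined,
\[
    \calE_{k+1}\ge\frac{w_k}{W_{k+1}}\cdot\frac{\Pi^2}{16\Lambda_k}.
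\]
\end{lemma}

\begin{proof}
Let $(X_i,Y_i)$ be the starting point given by Lemma~\ref{lem:turn} for the steps $\alpha_j$ with $t_{i-1}<j<t_i$. Since $\alpha_j\le\lambda(b_j+3)$, we have $X_i+Y_i/\delta\le\theta M_i$. Define
\[
    D_0:=1,\qquad\gamma_i:=\frac{D_{i-1}}{X_i+Y_i/\delta},\qquad D_i:=\gamma_i(\alpha_{t_i}v_*-3).
\]
These numbers are positive, and $D_n\ge\Pi$. Let $\gamma:=D_n/(4\Lambda_k)$. On the space with coordinates $(y_0,\dots,y_n,z)$, take $A=0$, $h^*=0$, and
\[
    f:=\frac L2\sum_{i=1}^n\gamma_i^2\,\varphi\Bigl(\frac{y_{i-1}}{\gamma_i}-\frac{Y_i}\delta,\,-\frac{y_i}{\gamma_i}\Bigr),
    \qquad
    g:=\gamma z+\iota_{\{z\ge0,\ z\ge y_n\}}.
\]
Each coordinate occurs in at most two terms of $f$, so $f$ is $L$-smooth. Start from $y_0=1$, $z=0$, and $y_i=-\gamma_iY_i$ for $i\ge1$. By \eqref{eq:off}, changing $y_0$ to $0$ gives a minimizer of value zero at distance one.

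We claim that, at time $t_{i-1}+1$, we have $y_{i-1}=D_{i-1}$ and the coordinates $y_i,\dots,y_n,z$ still have their initial values. This holds for $i=1$. If it holds for $i$, the argument of the $i$th term of $f$ equals $(X_i,Y_i)$ at that time. While this argument is in the positive quadrant, we have $y_{i-1}>0$ and $y_i<0$. By \eqref{eq:decouple}, the preceding term then does not act on $y_{i-1}$. By \eqref{eq:off}, all later terms have zero gradient. The proximal map of $g$ fixes every point with $y_n<0$ and $z=0$. The argument therefore follows the trajectory of Lemma~\ref{lem:turn} and equals $(3\delta,3)$ at time $t_i$. The next gradient step moves $y_i$ to $D_i$. This proves the claim.

In iteration $t_n$, the proximal map is thus applied at $(y_n,z)=(D_n,0)$. By its optimality conditions, a proximal step of size $\tau_j$ decreases each of $z$ and $y_n+z$ by at most $\gamma\tau_j$, and its output satisfies $z\ge y_n$. Hence $z^k\ge D_n/2-\gamma\Lambda_k=D_n/4$. Every iterate has $z\ge0$, and $f+g\ge\gamma z$. The gap at horizon $k+1$ is therefore at least $\gamma(w_k/W_{k+1})D_n/4$.
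\end{proof}

\subsection{Choosing the chain}

The silver exponent enters through the inequality
\begin{equation}\label{eq:scalar}
    u^{1/q}+v^{1/q}+\theta(uv)^{1/q}\le1
    \qquad\text{for }u,v\ge0,\ u+v=1.
\end{equation}
To prove it, let $p:=1/q_\star$ and assume $u\le\frac12$. The function $\phi(u):=(1+u^p)(1+(1-u)^p)$ equals $2$ at $u=0$ and at $u=\frac12$. Its derivative has the sign of $G(1-u)-G(u)$, where $G(u):=u+u^{1-p}$. This difference is concave on $(0,\frac12]$ and vanishes at $\frac12$, so once positive it stays positive up to $\frac12$. Thus $\phi\le2$, that is, $u^p+v^p+(uv)^p\le1$. By \eqref{eq:theta}, $u^{1/q}\le(2-\theta)u^p$. Also $v^{1/q}\le v^p$ and $\theta(uv)^{1/q}\le(uv)^p+(\theta-1)u^p$. Adding these bounds gives \eqref{eq:scalar}.

Consider a string $c_0,b_1,c_1,\dots,b_n,c_n$ of numbers with $c_i>0$ and $b_j\ge0$. Removing the entries $b_j$ with $j\in J$ cuts it into $|J|+1$ pieces. Let $U_J$ be the product of the sums of these pieces, multiplied by $\prod_{j\in J}\theta/b_j$, with $\theta/0:=+\infty$. Put $U:=\min_JU_J$.

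\begin{lemma}\label{lem:cut}
Every such string satisfies $U^q\le\sum_{i=0}^nc_i^q$.
\end{lemma}

\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. For $n=1$, normalize $c_0^q+c_1^q=1$ by homogeneity. If $b_1\le\theta c_0c_1$, then $U_\emptyset\le1$ by \eqref{eq:scalar}. Otherwise $U_{\{1\}}\le1$.

Let $n\ge2$. Call a substring $c_i,b_{i+1},\dots,c_j$ \emph{contractible} if $1\le j-i\le n-1$ and its own value of $U$ equals its sum $M$. If there is such a substring, then $M^q\le c_i^q+\dots+c_j^q$ by induction. Replace it by the single entry $M$. Every cut of the shorter string is a cut of the original string with the same value, so a second use of the induction hypothesis proves the bound.

Suppose there is no contractible substring. Then all $b_j$ are positive. No piece of an optimal cut can be improved by cutting it further, so an optimal $J$ must be empty or equal to $\{1,\dots,n\}$. Multiply the larger of $b_1,b_2$ by $t\ge1$ and divide the other by $t$. This leaves $U_{\{1,\dots,n\}}$ unchanged and does not decrease $U_\emptyset$. The set of $t$ for which a contractible substring exists is closed. It contains all large $t$, because the shrinking entry and its two neighbors then form such a substring. Let $t_*>1$ be its least element. On $[1,t_*)$ the value $U=\min\{U_\emptyset,U_{\{1,\dots,n\}}\}$ is nondecreasing. By continuity, its value at $t=1$ is at most its value at $t_*$, where the previous case applies.
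\end{proof}

Suppose that $N\ge1$ indices $k<K$ satisfy $b_k\ge B>0$. Put them all in a chain. Let $n_1,\dots,n_N$ be the lengths of the runs of unselected indices that precede them, so that $\sum_i(n_i+1)\le K$. In each run, add the indices of an optimal cut from Lemma~\ref{lem:cut}, with all $c_i=c$. By the arithmetic-geometric mean inequality, the resulting chain has gain
\begin{equation}\label{eq:gain}
    \Pi\ge\prod_{i=1}^N\frac{B}{\theta c\,(n_i+1)^{1/q}}
    \ge\left[\frac B{\theta c}\Bigl(\frac NK\Bigr)^{1/q}\right]^N.
\end{equation}

\subsection{Long steps must be rare}

We first need two elementary bounds on the weights. Take $A=0$, $f=h^*=0$, $x^0=1$, and $g(x)=x/(2\Lambda_k)+\iota_{[0,\infty)}(x)$. All iterates are nonnegative, and $x^j\ge\frac12$ for $j\le k$. Hence
\begin{equation}\label{eq:weights}
    \calE_K\ge\frac{W_{k+1}}{4\Lambda_kW_K},\qquad1\le k<K.
\end{equation}
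The same example in the dual variable, with slope $1/(2+2H_k)$, gives $\calE_K\ge W_k'/(4(1+H_k)W_K')$. Fixing $k$ with $W_k'>0$ and using \eqref{eq:rate}, we get
\begin{equation}\label{eq:dual-weights}
    \liminf_{K\to\infty}W_K'/K>0.
\end{equation}

\begin{proposition}\label{prop:rare}
Under \eqref{eq:rate}, $\limsup_K\Sigma_K/K\le c_q'\kappa^{-q}$, where $c_q'$ depends only on $q$.
\end{proposition}

\begin{proof}
In this proof, implied constants may depend on the schedule, $C$, $\kappa$, and $q$. Call a large index $k$ \emph{heavy} if $w_k\ge W_{k+1}/k^2$. If $k$ is large and no heavy index lies strictly between $k$ and $K>k$, then
\[
    \frac{W_{k+1}}{W_K}\ge\prod_{j\ge2}(1-j^{-2})=\frac12.
\]
By \eqref{eq:weights} and \eqref{eq:rate}, this forces $K\le8C\Lambda_k$. Thus every large $k$ is followed by a heavy index that is at most $8C\Lambda_k$.

Let $k$ be heavy. Lemma~\ref{lem:chain} and \eqref{eq:rate} give $\Pi^2\le16Ck\Lambda_k$ for every chain in $\{0,\dots,k-1\}$. Some $j<k$ has $b_j\ge\kappa\Lambda_k/(3k)-3$. Either this lower bound is nonpositive, or \eqref{eq:gain} applies to it with $N=1$. In both cases $\Lambda_k\le k^{O(1)}$. Consequently, for every large $K$ there is a heavy index in $[K,K^{O(1)}]$. It follows that
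\[
    \Lambda_K\le K^{O(1)},\qquad\Pi\le K^{O(1)}\quad\text{for every chain in }\{0,\dots,K-1\}.
\]

Let $N(t)$ be the number of indices $k<K$ with $\tau_k>t$. If $\kappa t\ge18$, these indices have $b_k\ge\kappa t/6$. If in addition $N(t)>K(12\theta c/(\kappa t))^q$, then \eqref{eq:gain} gives $2^{N(t)}\le K^{O(1)}$. Therefore
\begin{equation}\label{eq:count}
    N(t)\le K\Bigl(\frac{12\theta c}{\kappa t}\Bigr)^q+O(\log K)
\end{equation}
uniformly in $t$. The same bound is trivial for $\kappa t<18$. Finally,
\[
    \Sigma_K=\int_0^{\Lambda_K}\frac{N(t)}{1+t}\,dt
    \le K\kappa^{-q}(12\theta c)^q\int_0^\infty\frac{t^{-q}}{1+t}\,dt+O(\log^2K),
\]
and the last integral is finite because $0<q<1$.
\end{proof}

\subsection{Bilinear problems need many steps}

We use the following consequence of the two-constants theorem. Let $F$ be a polynomial with $|F|\le\varepsilon$ on $[-1,1]$ and $|F|\le\varepsilon e^\Gamma$ on the closed unit disk, where $\Gamma\ge1$. Then
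\begin{equation}\label{eq:bernstein}
    |F^{(j)}(0)|/j!\le e^2\varepsilon\,\Gamma^j.
\end{equation}
Indeed, on each half disk, the subharmonic function $\log|F/\varepsilon|$ is bounded by the harmonic function $\frac{2\Gamma}\pi\bigl|\arg\frac{1+z}{1-z}\bigr|$, which is at most $2\Gamma|z|$. Cauchy's estimate on $|z|=1/\Gamma$ gives \eqref{eq:bernstein}.

\begin{proposition}\label{prop:many}
Under \eqref{eq:rate}, $\limsup_K\Sigma_K/K\ge1/(216e^2C)$.
\end{proposition}

\begin{proof}
Take $\calL(x,s)=\sigma xs$ on $\R\times\R$, with $\sigma\in[-1,1]$. Dropping the index $k$, one iteration reads
\begin{align*}
    s^+&=s+\eta\sigma x,&x^+&=x-\tau\sigma(s+2\eta\sigma x)&&\text{(dual-first Condat--V\~u, PDDY)},\\
    s^+&=s+\eta\sigma(x-2\tau\sigma s),&x^+&=x-\tau\sigma s&&\text{(primal-first Condat--V\~u)},\\
    s^+&=s+\eta\sigma(x-\tau\sigma s),&x^+&=x-\tau\sigma s^+&&\text{(PD3O)}.
\end{align*}
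Let $F_1(\sigma)$ and $F_2(\sigma)$ be the values of $2\sigma\bar s^K$ for the initial points $(x^0,s^0)=(0,\frac12)$ and $(\frac12,0)$, respectively. They are polynomials of degree at most $3K+1$, and
\[
    F_1(\sigma)=\sigma+O(\sigma^2),\qquad
    F_2(\sigma)=\bar H_K\sigma^2+O(\sigma^3),\qquad
    \bar H_K:=\frac1{W_K'}\sum_{k<K}w_k'H_{k+1}.
\]
Both test sets contain $(\pm\frac12,0)$. For large $K$, \eqref{eq:rate} therefore gives
\[
    |F_1|,|F_2|\le\varepsilon:=4C/K\le1\qquad\text{on }[-1,1].
\]

\emph{Step 1: $\bar H_K\ge H_K/3$ for infinitely many $K$.} By Bernstein's growth lemma, a polynomial of degree $n$ that is bounded by $\varepsilon$ on $[-1,1]$ is bounded by $\varepsilon(1+\sqrt2)^n$ on the unit disk. Thus \eqref{eq:bernstein} with $\Gamma=3K+1$ gives $\bar H_K=O(K)$.

Suppose that $\bar H_K<H_K/3$ for all large $K$, and let $Z_K:=W_K'\bar H_K$. By \eqref{eq:dual-weights}, $Z_K$ is eventually positive. Since $Z_K-Z_{K-1}=w_{K-1}'H_K$,
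\[
    \frac{Z_{K-1}}{Z_K}\le1-\frac{3w_{K-1}'}{W_K'}\le\Bigl(\frac{W_{K-1}'}{W_K'}\Bigr)^3.
\]
Hence $\bar H_K/(W_K')^2$ is eventually positive and nondecreasing. By \eqref{eq:dual-weights}, $\bar H_K$ then grows at least quadratically, which is a contradiction.

\emph{Step 2: growth on the disk.} Let $K$ be a large index from Step 1, and let $r\ge1$. For complex $|\sigma|\le1$, each of the iterations above multiplies $\max\{|x|,|s|/r\}$ by at most
\[
    (1+r\tau)^2(1+2\eta/r)\le\exp\bigl(2r\log(1+\tau)+2\eta/r\bigr).
\]
Thus $|F_i|\le r\exp(2r\Sigma_K+2H_K/r)$ on the unit disk. It follows that \eqref{eq:bernstein} applies with
\[
    \Gamma=r\Sigma'+2H_K/r,\qquad\Sigma':=2\Sigma_K+1+\log(1/\varepsilon).
\]
If $H_K\le\Sigma'$, take $r=1$. The linear coefficient of $F_1$ gives $1\le3e^2\varepsilon\Sigma'$. If $H_K>\Sigma'$, take $r=\sqrt{H_K/\Sigma'}$. The quadratic coefficient of $F_2$ gives
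\[
    H_K/3\le\bar H_K\le9e^2\varepsilon H_K\Sigma'.
\]
In both cases $\Sigma'\ge K/(108e^2C)$. Since $\Sigma'=2\Sigma_K+O(\log K)$, the proposition follows.
\end{proof}

Propositions~\ref{prop:rare} and~\ref{prop:many} give $C\ge\kappa^q/(216e^2c_q')$. Letting $C$ decrease to $\mathsf C$ proves Theorem~\ref{thm:main}(ii).

\begin{remark}\label{rem:constant}
If $\tau_k\equiv\tau$ and $\mathsf C<\infty$, then \eqref{eq:count} with $q=\frac12$ and $t=\tau/2$ bounds $\kappa\tau$ by an absolute constant. Inequality \eqref{eq:weights} with $k=K-1$ then gives $\mathsf C\ge1/(4\tau)=\Omega(\kappa)$. Also, each hard instance in this section involves only one of the two averages. All the lower bounds therefore remain valid if $x^{k+1}$ is averaged in place of $x^k$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Long primal steps reduce the ergodic constant of dual-first Condat--V\~u from order $\kappa$ to $O(\kappa^{q_\star})$ on general convex three-function problems. No predetermined horizon-free schedule achieves a smaller exponent for Condat--V\~u, PD3O, or PDDY/AFBA. Stepsize design thus gives an unbounded gain over constant stepsizes, while momentum gives an unbounded gain over every such schedule. These are statements about orders of growth. We have not optimized the numerical constants, and our bound improves on \eqref{eq:classical} only for large $\kappa$.

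Several questions remain. The two bounds differ by a factor $\kappa^{o(1)}$. We have not shown that primal-first Condat--V\~u, PD3O, or PDDY/AFBA attains the exponent $q_\star$. Finally, the lower bound does not cover schedules that depend on the horizon or adapt to the iterates.

\end{document}
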